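# High-dimensional detection of random heterogeneity in extreme value indices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Models for multivariate extremes often assign one extreme value index to all $p$ margins. The available high-dimensional tests of this hypothesis restrict $p$ in terms of the number of tail observations, and their power guarantees weaken as $p$ grows.

We show that a large dimension helps when the indices vary at random, and we determine where the help ends. Consider $n$ i.i.d. observations with an arbitrary unknown copula. The margins satisfy a second order condition with known exponent $\beta$, in mean square over the coordinates. Under the alternative, the indices are drawn independently, possibly from different laws, subject to a kurtosis bound. For every sequence $p\to\infty$, the smallest detectable standard deviation of the indices has exact order
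$$\max\left\{(n\sqrt p)^{-\beta/(2\beta+1)},\ n^{-3\beta/(4\beta+3)}\right\}.$$
A regularized Wald-type test attains this rate and keeps its asymptotic level with no restriction on $p$. We also find the exact order when the bivariate tail copulas converge at a polynomial rate with exponent at most $\min(\beta,1)$. The lower bounds require the constants defining the model to be sufficiently large.

## 1 Introduction

Risk assessment for a portfolio of assets or a network of weather stations rests on a model for the joint tail of many dependent variables. For heavy-tailed data, standard models such as multivariate regular variation give every margin the same extreme value index. This restriction should be checked against the data.

For a fixed number $p$ of margins, one can use Wald-type tests built from the estimator of Hill (1975); see Kinsvater et al. (2016) and Daouia et al. (2024). Chen and Zhou (2024) found by simulation that such a test loses control of its size when $p$ is comparable with the number $k$ of tail observations. They proposed tests based on the largest deviation among the Hill estimators. Their Gumbel calibration assumes sparse tail dependence and $\log^5p=o(k)$, and their bootstrap for general dependence assumes $\log^7p=o(k)$. Their power theorems require a deviation of order $\sqrt{\log p/k}$. In all these results, dimension is a cost.

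Yet each additional margin brings evidence about heterogeneity. For independent margins, a sum of squares accumulates this evidence. Under strong tail dependence, all margins may be extreme on roughly the same $k$ days, and the dependence may have to be learned from those same days. This paper determines how much evidence accumulates in that situation.

Let $\boldsymbol X_1,\dots,\boldsymbol X_n$ be i.i.d. random vectors whose margins have extreme value indices $\gamma_1,\dots,\gamma_p>0$. We test
$$H_0^*:\ \gamma_1=\dots=\gamma_p,$$
with the common value unspecified. Our main alternative is a random effects model, in which the copula is fixed and the indices are drawn independently, with average variance $\tau^2$ and bounded kurtosis.

Let $\beta$ be the second order exponent of the margins. Let $\eta\in[0,\min(\beta,1)]$ be that of the bivariate tail copulas, where $\eta=0$ allows every copula. Under the conditions of Section 2, with sufficiently large constants, we prove that for every sequence $p\to\infty$ the detection boundary for $\tau$ is
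$$\tau_n^*=\Big(n\sqrt{\min(p,n^{\zeta})}\Big)^{-\beta/(2\beta+1)},\qquad \zeta=\max\Big\{\frac{4\beta}{4\beta+3},\ \frac{2\eta}{2\eta+1}\Big\}. \tag{1}$$
This is of smaller order than $n^{-\beta/(2\beta+1)}$, the best rate for estimating one index (Hall and Welsh, 1984). Up to $p=n^\zeta$, unknown dependence costs nothing in rate compared with independence. Beyond that point, further margins do not improve the rate of any test. For $\eta=0$ and the optimal $k$, the boundary reads $k^{-1/2}\min(p,k)^{-1/4}$.

Our test borrows from the literature on high-dimensional means. Ridge regularization of Hotelling's statistic was studied by Chen et al. (2011) and Li et al. (2020), and a kernel version by Hagrass et al. (2024). Normal calibration by sample splitting follows Kim and Ramdas (2024). The closest precedent for our rate is Lopes et al. (2011). For Gaussian data and a shift in a random direction, their power bounds for a random projection test already exhibit the exponent $3/4$. Blanchard and Fermanian (2021) give separation rates for the worst direction. Wang (2026) bounds the power of tests based on one nonnegative quadratic form in a Gaussian spiked model.

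The present problem differs in two ways. First, our lower bound applies to all tests and to arbitrarily large $p$. It must therefore conceal the heterogeneity from every feature of the data, including nonlinear ones, while respecting the second order conditions. Second, the effective sample size is chosen by the statistician, and it need not be the same for the indices and for the dependence. This produces the second term in $\zeta$, which has no counterpart for means.

Other work on high-dimensional extremes mainly concerns the dependence structure. For example, Bücher et al. (2026) develop inference for many empirical tail dependence functions. Here the dependence is a nuisance parameter, and it need not be sparse.

Section 2 introduces the test and studies its level and power. Section 3 establishes the detection boundary. The proofs are in the Supplementary Material. The paper is theoretical and reports no numerical study.

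We write $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean and Frobenius norms, and $\wedge,\vee$ for minimum and maximum. The letter $K$ denotes positive constants that do not depend on $n$, $p$ or the distribution within the model.

## 2 Test for $H_0^*$

Write $X^{(j)}=U_j(1/V^{(j)})$, where $U_j:(1,\infty)\to(0,\infty)$ is nondecreasing and each $V^{(j)}$ is uniform on $(0,1)$. We call the law of $(V^{(1)},\dots,V^{(p)})$ the copula, and put $C_{jl}(u,v)=\Pr(V^{(j)}\le u,V^{(l)}\le v)$. The dimension and the distribution may change with $n$. The following constants are fixed:
$$0<\gamma_-<\gamma_+,\qquad \beta>0,\qquad 0\le\eta\le\min(\beta,1),\qquad 0<\nu\le1,\qquad L\ge1 .$$

**(A)** All $\gamma_j$ lie in $[\gamma_-,\gamma_+]$. There are numbers $L_j$ with $p^{-1}\sum_jL_j^2\le L^2$ such that
$$|\log U_j(tx)-\log U_j(t)-\gamma_j\log x|\le L_jt^{-\beta},\qquad t>1,\ x\ge1 .$$

This is a polynomial version of the second order condition in Chen and Zhou (2024), with a mean square bound in place of a uniform one. Real-valued data can first be truncated from below at a positive constant.

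**(B)** For $j\ne l$ there is a function $R_{jl}$, homogeneous of order one, with $0\le R_{jl}(u,v)\le u\wedge v$ and
$$|C_{jl}(u,v)-R_{jl}(u,v)|\le L_{jl}(u\wedge v)^\nu(u\vee v)^{1+\eta-\nu},\qquad u,v\in(0,1),$$
where $p^{-2}\sum_{j\ne l}L_{jl}^2\le L^2$.

For $\eta=0$, every copula satisfies Condition (B), with $R_{jl}=0$ and $L_{jl}=1$. For $\eta>0$, it is a second order condition on the tail copulas $R_{jl}$, of the kind used in Section E of the supplement of Chen and Zhou (2024). It does not restrict the strength of tail dependence.

### 2.1 Test under general dependence

In a block of $b$ observations, let $Y_j$ be the logarithm of the ratio of the largest to the second largest value of coordinate $j$. Such block estimators go back to Davydov et al. (2000) and Qi (2010). With $\Pi=I-p^{-1}\boldsymbol 1\boldsymbol 1^\top$, define
$$Z=p^{-1/2}\Pi(Y_1,\dots,Y_p)^\top,\qquad \Gamma_b=\operatorname{Cov}(Z),\qquad \delta=p^{-1/2}\Pi(\gamma_1,\dots,\gamma_p)^\top .$$
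Thus $\|\delta\|$ is the standard deviation of the list $\gamma_1,\dots,\gamma_p$.

The test has two integer parameters. The first, $k$, is the effective sample size for the indices. The second, $m$, controls how much of the dependence is removed.

(I) Put $b=\lfloor n/(3k)\rfloor$ and $b_0=\lfloor n/\{3(k\vee m)\}\rfloor$. Form three groups of disjoint blocks. The first has $k\vee m$ blocks of size $b_0$. The other two each have $k$ blocks of size $b$. Compute $Z$ in every block.

(II) Let $\widehat\Gamma$ be the unbiased sample covariance matrix in the first group, and put $Q=(I+m\widehat\Gamma)^{-1}$.

(III) Let $\bar Z_2$ and $\bar Z_3$ be the means in the other two groups, and put $w=\sqrt k\,Q\bar Z_2$. Let $s^2$ be the unbiased sample variance of $w^\top Z$ in the third group.

(IV) For $\alpha\in(0,1/2)$, let $z_\alpha$ be the upper $\alpha$ quantile of $N(0,1)$. Reject $H_0^*$ if
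$$T=\frac{k\,\bar Z_2^\top Q\bar Z_3}{\sqrt{s^2+1/m}}>z_\alpha .$$

We choose the parameters as follows.

**(C)** As $n\to\infty$, we have $k\to\infty$ and, for some fixed $\epsilon>0$,
$$k\sqrt m\,(k/n)^{2\beta}\to0,\qquad 1\le m\le\max\{k,\ n^{2\eta/(2\eta+1)}\},\qquad m\le k^{2-\epsilon}.$$

The first requirement makes the bias negligible. For $\eta=0$, the other two reduce to $1\le m\le k$. The dimension does not appear in Condition (C).

Let $\mathcal H_0$ be the class of distributions satisfying (A), (B) and $H_0^*$.

**Theorem 1.** *Assume Condition (C). For every sequence $p=p(n)\ge2$,*
$$\limsup_{n\to\infty}\ \sup_{\mathcal H_0}\Pr(T>z_\alpha)\le\alpha .$$

The main step is to show that $\|Q^{1/2}\Gamma_bQ^{1/2}\|_F=O_P(m^{-1/2})$. This is the size that $\|\Gamma_b\|_F$ would have for $m$ independent coordinates. The term $1/m$ in the denominator of $T$ protects against degenerate copulas, and it can make the test conservative.

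### 2.2 Power analysis

We first consider nonrandom indices. Define the regularized Mahalanobis distance $\Delta$ by
$$\Delta^2=\delta^\top(I+m\Gamma_{b_0})^{-1}\delta .$$

**Theorem 2.** *Assume Conditions (A), (B) and (C). If $k\sqrt m\,\Delta^2\to\infty$, then $\Pr(T>z_\alpha)\to1$.*

The trace of $\Gamma_{b_0}$ is bounded. With $m=1$, the test therefore detects every alternative with $\sqrt k\|\delta\|\to\infty$. A larger $m$ gains a factor $m^{1/4}$ whenever $\delta^\top\Gamma_{b_0}\delta=O(\|\delta\|^2/m)$.

Some restriction on the direction of $\delta$ is necessary for such a gain. If half of the coordinates are copies of one variable and the rest are copies of another, the problem is bivariate for every $p$. Random effects rule out this alignment between the indices and the dependence.

Fix $\kappa\ge1$. An element of $\mathcal H_1(\tau)$ consists of a copula satisfying (B) and independent random functions $U_1,\dots,U_p$. These functions satisfy (A) almost surely, with nonrandom $L_j$, and their indices satisfy
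$$a^2:=\frac1p\sum_{j=1}^p\operatorname{Var}(\gamma_j)\ge\tau^2,\qquad \frac1p\sum_{j=1}^p\mathbb E(\gamma_j-\gamma_0)^4\le\kappa a^4\quad\text{for some }\gamma_0. \tag{2}$$
The functions $U_j$ are drawn once, independently of the variables $V_i^{(j)}$. Probabilities under $\mathcal H_1(\tau)$ include this draw. In particular, (2) covers i.i.d. indices with variance at least $\tau^2$ and kurtosis at most $\kappa$.

**Theorem 3.** *Assume Condition (C), $p\to\infty$ and $m\le p$. If $k\sqrt m\,\tau_n^2\to\infty$, then*
$$\inf_{\mathcal H_1(\tau_n)}\Pr(T>z_\alpha)\to1 .$$

Taking $m=p\wedge k$ gives the rate $k^{-1/2}(p\wedge k)^{-1/4}$ for every copula, provided the bias requirement in (C) holds.

**Remark 1.** Take independent Pareto coordinates with indices $\gamma_0(1\pm x)$. Their Hill estimators are the null ones multiplied by $1\pm x$. Under the conditions of Theorem 5 of Chen and Zhou (2024), their squared statistic thus changes by $O_P(x\sqrt{k\log p}+x^2k)$. The power of their Gumbel test tends to its level if $x\sqrt{k\log p}\to0$. Over our model, their bias condition forces $k=o(n^{2\beta/(2\beta+1)})$. When $p$ is a positive power of $n$, that test therefore misses the boundary (1) by a power of $n$.

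## 3 Detection boundary for $H_0^*$

The next theorem is our main result.

**Theorem 4.** *Let $p=p(n)\to\infty$ at any speed, and let $\tau_n^*$ be given by (1).*

*(i) If $\tau_n/\tau_n^*\to\infty$, then $k$ and $m$ can be chosen so that*
$$\limsup_{n\to\infty}\sup_{\mathcal H_0}\Pr(T>z_\alpha)\le\alpha,\qquad \inf_{\mathcal H_1(\tau_n)}\Pr(T>z_\alpha)\to1 .$$

*(ii) Suppose that $\kappa\ge4$ and $L\ge L_0$, where $L_0$ depends only on $\beta,\eta,\gamma_-,\gamma_+$. If $0<\tau_n=o(\tau_n^*)$, then every sequence of tests $\varphi_n$ satisfies*
$$\inf_{\mathcal H_1(\tau_n)}\mathbb E\varphi_n\le\sup_{\mathcal H_0}\mathbb E\varphi_n+o(1).$$

For $p\le n^\zeta$, part (ii) already holds for the independence copula, by the usual second moment method (Ingster and Suslina, 2003).

The difficulty lies in $p>n^\zeta$. As $p$ grows with $n$ fixed, the statistician learns the entire $n$-dimensional distribution of a typical column of the data matrix. Matching a few moments of that distribution would not suffice.

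We instead drive the most extreme observations by about $n^\zeta$ Gaussian factors, with loadings uniform on a sphere. By rotational symmetry, the factors are visible only through their Gram matrix, however large $p$ is. The heterogeneity acts as one more factor, and it shifts a single chi-squared variable in this matrix. A further random parameter in each coordinate keeps the indices random once the copula is given. The resulting tail copulas are of the type introduced by Hüsler and Reiss (1989).

### 3.1 Boundary under arbitrary dependence

For $\eta=0$, the rate improves with $p$ until $p\asymp n^{4\beta/(4\beta+3)}$, which is where $p$ reaches the optimal $k$. It then stays at $n^{-3\beta/(4\beta+3)}$. For $\beta=1$, this is $n^{-3/7}$, compared with $n^{-1/3}$ for a single margin.

The saturation is caused by the unknown dependence. If the coordinates are known to be independent, then $\|\Gamma_b\|_F\le Kp^{-1/2}$. The proofs of Theorems 1–3 then apply with $Q=I$ and any $m\le p\wedge k^{2-\epsilon}$ meeting the bias requirement, so the gain continues beyond $n^\zeta$.

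### 3.2 Boundary under second order tail dependence

Condition (B) does not improve the boundary when $\eta\le2\beta/3$. For larger $\eta$, the dependence can usefully be learned from less extreme observations than the indices, that is, with $m>k$. The saturation point becomes $n^{2\eta/(2\eta+1)}$, the optimal effective sample size for estimating a tail dependence function (Drees and Huang, 1998). For $\beta=\eta=1$, the final rate is $n^{-4/9}$.

**Remark 2.** The results have three limitations. The choice of $k$ and $m$ uses $\beta$ and $\eta$, and we do not claim adaptation. For $p>n^\zeta$, the least favourable indices are independent but not identically distributed, so we do not claim the lower bound for the i.i.d. subclass. In the same range, the lower bound uses the mean square form of (A) and (B): individual constants $L_j$ and $L_{jl}$ in the construction can be of order $\log p$.

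# Supplementary Material

## A Proof of Theorem 1

Write $\Gamma=\Gamma_b$, let $\mu=\mathbb EZ$ for block size $b$, and put $H=\|Q^{1/2}\Gamma Q^{1/2}\|_F$. Since $0\prec Q\preceq I$,
$$\operatorname{tr}(Q\Gamma Q\Gamma)=H^2,\qquad x^\top Q\Gamma Qx\le H\,x^\top Qx\le H\|x\|^2. \tag{S1}$$
Condition (C) gives $b\ge b_0\to\infty$ and
$$b_0^{-\beta}\le Km^{-1/2},\qquad\text{and either } b_0=b\ \text{ or }\ b_0^{-\eta}\le Km^{-1/2}. \tag{S2}$$
Indeed, if $m\le k$, then $b_0=b$ and $m(k/n)^{2\beta}\to0$. If $m>k$, then $(m/n)^\beta\le(m/n)^\eta\le m^{-1/2}$.

### A.1 Preliminary lemmas

In a block, let $V^{(j)}_{(1)}\le V^{(j)}_{(2)}$ be the two smallest values of $V^{(j)}$. The variable $E_j=\log(V^{(j)}_{(2)}/V^{(j)}_{(1)})$ is standard exponential.

**Lemma S1.** *Under (A), for every fixed $q\ge2$ and every block size $b\ge2$,*
$$\mathbb E\Big(\frac1p\sum_jY_j^2\Big)^{q/2}\le K,\qquad \mathbb E\Big\{\frac1p\sum_j(Y_j-\gamma_jE_j)^2\Big\}^{q/2}\le Kb^{-q\beta}.$$
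*In particular, $\mathbb E\|Z\|^q\le K$ and $\|\mathbb EZ-\delta\|\le Kb^{-\beta}$.*

*Proof.* Condition (A) gives $|Y_j-\gamma_jE_j|\le L_j(V_{(2)}^{(j)})^\beta$. Since $V_{(2)}^{(j)}$ is Beta$(2,b-1)$, the right side has $L^q$ norm at most $KL_jb^{-\beta}$. Apply Minkowski's inequality in $L^{q/2}$ to the two averages. ∎

**Lemma S2.** *Under (A) and (B), $\|\Gamma_b-\Gamma_{b_0}\|_F\le Kb_0^{-\eta}$ for all $b\ge b_0\ge4$.*

*Proof.* Let $N_j(x)$ count the observations in a block of size $b$ with $V^{(j)}\le x/b$. Then $E_j=\int_0^b\mathbf 1\{N_j(x)=1\}\,dx/x$. Hence, for $j\neq l$,
$$\mathbb E(E_jE_l)=\int_0^b\!\!\int_0^bP_b(x,y)\frac{dx\,dy}{xy},\qquad P_b(x,y)=\Pr\{N_j(x)=N_l(y)=1\}.$$
Put $c=bC_{jl}(x/b,y/b)$ and $s=x+y-c$, so that $0\le c\le x\wedge y$ and $x\vee y\le s\le b$. The two exceedances come from one observation or from two, so
$$P_b=c(1-s/b)^{b-1}+(1-1/b)(x-c)(y-c)(1-s/b)^{b-2}.$$

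For $i=1,2$, we have $|(1-s/b)^{b-i}-e^{-s}|\le Kb^{-1}e^{-s/4}$. To see this, note that both terms are at most $e^{-s/2}$, which suffices when $s>b/2$. When $s\le b/2$, their logarithms differ by at most $K(s+s^2)/b$. With $\Psi(x,y,c)=\{c+(x-c)(y-c)\}e^{-(x+y-c)}$, it follows that
$$|P_b-\Psi(x,y,c)|\le Kb^{-1}(x\wedge y)e^{-(x\vee y)/8}.$$

On $0\le c\le x\wedge y$ we have $|\partial_c\Psi|\le Ke^{-(x\vee y)/2}$. Condition (B) therefore gives
$$|\Psi(x,y,c)-\Psi(x,y,R_{jl}(x,y))|\le KL_{jl}b^{-\eta}(x\wedge y)^\nu(x\vee y)^{1+\eta-\nu}e^{-(x\vee y)/2}.$$
Both bounds are integrable against $dx\,dy/(xy)$. The integral of $\Psi(x,y,R_{jl})$ outside $[0,b]^2$ is at most $K/b$. Since $\eta\le1$, the moment $\mathbb E(E_jE_l)$ is within $K(1+L_{jl})b^{-\eta}$ of a number that does not depend on $b$.

Sum the squared errors over $j\ne l$. The covariance matrices of $p^{-1/2}\Pi(\gamma_jE_j)_{j\le p}$ at the two block sizes then differ by at most $Kb_0^{-\eta}$ in Frobenius norm. By Lemma S1, they differ from $\Gamma_b$ and $\Gamma_{b_0}$ by at most $Kb_0^{-\beta}\le Kb_0^{-\eta}$. ∎

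**Lemma S3.** *Under (A), (B) and (C), $\mathbb EH^2\le K/m$.*

*Proof.* We have
$$H\le\|Q^{1/2}\widehat\Gamma Q^{1/2}\|_F+\|\widehat\Gamma-\Gamma_{b_0}\|_F+\|\Gamma_{b_0}-\Gamma_b\|_F .$$
If $\lambda_i$ are the eigenvalues of $\widehat\Gamma$, the square of the first term is
$$\sum_i\frac{\lambda_i^2}{(1+m\lambda_i)^2}\le\frac{\operatorname{tr}\widehat\Gamma}{m},$$
and $\mathbb E\operatorname{tr}\widehat\Gamma\le K$. The matrix $\widehat\Gamma$ is a U-statistic with kernel $(z-z')(z-z')^\top/2$. By Lemma S1 with $q=4$, the second term has mean square at most $K/(k\vee m)$. Lemma S2 and (S2) bound the third term. ∎

### A.2 Completion of the proof

It suffices to consider an arbitrary sequence of distributions in $\mathcal H_0$. Lemmas S1 and S3 and Condition (C) give
$$k\|\mu\|^2=o(m^{-1/2}),\qquad H=O_P(m^{-1/2}). \tag{S3}$$
Given $Q$, the variable $\sqrt k\,w^\top\mu$ has mean $k\mu^\top Q\mu\le k\|\mu\|^2$. By (S1), its variance is at most $kH\|\mu\|^2$. Hence
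$$\sqrt{mk}\,w^\top\mu=o_P(1). \tag{S4}$$

We next bound a fourth moment. Fix $r\in(0,1)$ with $m^{1+r}=o(k^2)$. If $0\le A\le B$, Hölder's inequality gives
$$\mathbb EA^2\le(\mathbb EA)^{1-r}(\mathbb EB^{1+1/r})^r. \tag{S5}$$
Let $\widetilde Z,\widetilde Z'$ be independent copies of $Z-\mu$, independent of the data. Conditionally on $Q$, apply (S5) to
$$(\mu^\top Q\widetilde Z)^2/\|\mu\|^2,\qquad \widetilde Z^\top Q\Gamma Q\widetilde Z/H,\qquad (\widetilde Z^\top Q\widetilde Z')^2,$$
with $0/0=0$. Their means are at most $H$, $H$ and $H^2$. They are dominated by $\|\widetilde Z\|^2$, $\|\widetilde Z\|^2$ and $\|\widetilde Z\|^2\|\widetilde Z'\|^2$, whose moments are bounded.

For centred i.i.d. variables, $\mathbb E(k^{-1/2}\sum_{i\le k}\xi_i)^4\le3(\mathbb E\xi_1^2)^2+k^{-1}\mathbb E\xi_1^4$. Write $w=\sqrt kQ\mu+\sqrt kQ(\bar Z_2-\mu)$ and use this bound over the second group, given $\widetilde Z$ and $Q$. We obtain
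$$\mathbb E\{(w^\top\widetilde Z)^4\mid Q\}\le K\big(k^2\|\mu\|^4H^{1-r}+H^{3-r}+k^{-1}H^{2-2r}\big).$$
Put $M_4=m^2\,\mathbb E\{(w^\top\widetilde Z)^4\mid w\}$. By (S3),
$$M_4/k=O_P\big(m^{(1+r)/2}/k+m^{1+r}/k^2\big)=o_P(1).$$

Let $v=m\,w^\top\Gamma w$ and $S_n=\sqrt{mk}\,w^\top(\bar Z_3-\mu)$. Given $w$, the sum $S_n$ has mean zero and variance $v$. The variable $ms^2$ has conditional mean $v$ and conditional variance at most $KM_4/k$. Together with (S4), this gives
$$T=\frac{S_n+o_P(1)}{\sqrt{v+1+o_P(1)}}.$$
Thus, for any fixed $z\in(0,z_\alpha)$,
$$\Pr(T>z_\alpha)\le\Pr(S_n>z\sqrt{v+1})+o(1).$$

If $v\le\alpha z^2$, Chebyshev's inequality bounds the conditional probability of the last event by $\alpha$. Otherwise, the Berry–Esseen and Cauchy–Schwarz inequalities bound it by
$$1-\Phi(z)+K\sqrt{M_4/k}\,/v=1-\Phi(z)+o_P(1).$$
Take expectations and let $z\uparrow z_\alpha$. ∎

## B Proofs of Theorems 2 and 3

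For a positive definite matrix $A$ and any $e\neq0$, the Cauchy–Schwarz inequality gives
$$\delta^\top A^{-1}\delta\ge(e^\top\delta)^2/(e^\top Ae). \tag{S6}$$

*Proof of Theorem 2.* Use (S6) with $A=I+m\widehat\Gamma$ and $e=(I+m\Gamma_{b_0})^{-1}\delta$. Here $e^\top\delta=\mathbb E(e^\top Ae)=\Delta^2$. By Markov's inequality, $k\sqrt m\,\delta^\top Q\delta\to\infty$ in probability. Lemma S1 and (C) give $k\sqrt m\|\mu-\delta\|^2\to0$. Therefore
$$D:=k\sqrt m\,\mu^\top Q\mu\to\infty\quad\text{in probability}.$$

Given $Q$, the variable $k\sqrt m\,\bar Z_2^\top Q\bar Z_3$ has mean $D$. By (S1), its variance is
$$m(2k\mu^\top Q\Gamma Q\mu+H^2)\le2D\sqrt mH+mH^2 .$$
Similarly, $\mathbb E(ms^2\mid Q)\le D\sqrt mH+mH^2$. By Lemma S3, $\sqrt mH=O_P(1)$. After multiplication by $\sqrt m$, the numerator of $T$ is $D+O_P(\sqrt D)$ and its denominator is $O_P(\sqrt D)$. Hence $T\to\infty$ in probability. ∎

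*Proof of Theorem 3.* Take any sequence of elements of $\mathcal H_1(\tau_n)$. Put $x_j=\gamma_j-\mathbb E\gamma_j$, $y_j=\gamma_j-\gamma_0$ and $e=p^{-1/2}\Pi x$. Bars denote averages over $j$. Then
$$e^\top\delta=p^{-1}\sum_jx_jy_j-\bar x\bar y .$$
By (2), the first term has mean $a^2$ and variance at most $Ka^4/p$. Also $\bar x=O_P(a/\sqrt p)$ and $\bar y=O_P(a)$. Thus $e^\top\delta=a^2\{1+o_P(1)\}$, while $\|e\|^2=O_P(a^2)$.

For a block of size $b_0$,
$$e^\top Z=\frac1p\sum_jx_j(\mathbb E\gamma_j)E_j+\frac1p\sum_jx_j^2E_j+\frac1p\sum_jx_j(Y_j-\gamma_jE_j)-\bar x\bar Y .$$
The $x_j$ are centred, mutually independent and independent of $(E_j)_{j\le p}$. The first term therefore has second moment at most $Ka^2/p$.

Conditionally on the margins, the $L^2$ norms of the four terms are respectively $O_P(a/\sqrt p)$, $O_P(a^2)$, $O_P(ab_0^{-\beta})$ and $O_P(a/\sqrt p)$. The last two bounds use Lemma S1. By $m\le p$ and (S2),
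$$e^\top(I+m\Gamma_{b_0})e=O_P\{a^2(1+ma^2)\}.$$
Now (S6) yields $\Delta^{-2}=O_P(a^{-2}+m)$. Both $k\sqrt m\,a^2$ and $k/\sqrt m$ diverge, so $k\sqrt m\,\Delta^2\to\infty$ in probability.

Choose $M_n\to\infty$ so slowly that $k\sqrt m\,\Delta^2\ge M_n$ with probability tending to one. Theorem 2 holds for every sequence of distributions, and hence uniformly over those satisfying this inequality. Apply it conditionally on the margins. ∎

## C Proof of Theorem 4

Define
$$m_*=p\wedge n^\zeta,\qquad k_*=n(\tau_n^*)^{1/\beta}=n^{2\beta/(2\beta+1)}m_*^{-1/(4\beta+2)} .$$
Direct calculation gives
$$(k_*/n)^\beta=\tau_n^*,\qquad k_*\sqrt{m_*}\,(\tau_n^*)^2=1,\qquad \frac{m_*}{k_*}=\Big(\frac{m_*}{n^{4\beta/(4\beta+3)}}\Big)^{(4\beta+3)/(4\beta+2)}. \tag{S7}$$
Since $m_*\le n^{2\beta/(2\beta+1)}$, the number $k_*$ is at least a fixed positive power of $n$, and
$$m_*\le k_*^{(4\beta+2)/(4\beta+1)}. \tag{S8}$$
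The exponent in (S8) is less than 2.

### C.1 Proof of the upper bound

Put $e_n=\max(\tau_n^*/\tau_n,1/\log n)$, $k=\lceil e_nk_*\rceil$ and $m=\lceil e_nm_*\rceil$. For large $n$, we have $m\le m_*\le p$.

If $m_*\le k_*$, then $m\le k$. Otherwise (S7) forces $\zeta=2\eta/(2\eta+1)$, and $m\le n^\zeta$. The last requirement in (C) follows from (S8). Finally, (S7) gives
$$k\sqrt m(k/n)^{2\beta}\le(k/k_*)^{2\beta+1}\to0,\qquad k\sqrt m\,\tau_n^2\ge e_n^{3/2}(\tau_n/\tau_n^*)^2\to\infty .$$
Theorems 1 and 3 now prove part (i). ∎

### C.2 Proof of the lower bound for $p\le n^\zeta$

By passing to subsequences, we may treat $p\le n^\zeta$ and $p>n^\zeta$ separately. From now on, write $k,m,\tau$ for $k_*,m_*,\tau_n^*$. The constants $K$ below depend only on $\beta,\eta,\gamma_-,\gamma_+$. Put
$$\gamma_0=(\gamma_-+\gamma_+)/2,\qquad \varepsilon=2\tau_n/(\gamma_0\tau)\to0,\qquad s_1=\log(n/k).$$
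Since $e^{-\beta s_1}=\tau$,
$$\tau(s_1-s)_+\le\beta^{-1}e^{-\beta s},\qquad s\in\mathbb R. \tag{S9}$$

Let $p\le n^\zeta$, so that $m=p$. The independence copula satisfies (B) with $R_{jl}=0$ and $L_{jl}=1$. Take
$$\log U_j(t)=\gamma_0\log t+\gamma_0x_j(\log t-s_1)_+ .$$
Under the null, $x_j=0$. Under the alternative, $x_j=\pm\varepsilon\tau$ with independent fair signs. By (S9), Condition (A) holds with $\gamma_j=\gamma_0(1+x_j)$ and $L_j=\gamma_0\varepsilon/\beta$. The alternative belongs to $\mathcal H_1(\tau_n)$ for large $n$.

Let $f_x$ be the marginal density when $x_j=x$. Integrating the exponential densities above the threshold gives
$$\int\frac{f_xf_{x'}}{f_0}=1+\frac kn\,\frac{xx'}{1-xx'} .$$
For large $n$, the second moment of the likelihood ratio under the null is therefore at most
$$\big\{e^{2k\varepsilon^4\tau^4}\cosh(k\varepsilon^2\tau^2)\big\}^p\le\exp(3pk^2\varepsilon^4\tau^4)=\exp(3\varepsilon^4).$$
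This tends to 1, so the total variation distance between the two laws of the sample tends to zero. ∎

### C.3 Proof of the lower bound for $p>n^\zeta$

Now $m=n^\zeta$. Put $s_0=\log(n/m)$ and $d=\lceil4m\rceil$. The definition of $\zeta$, (S7) and (S8) give $k\le m$ and
$$0<s_0\le s_1,\qquad e^{\eta s_0}\le\sqrt m,\qquad e^{\beta s_1}=k^{1/2}m^{1/4}\le m,\qquad \tau\sqrt m\log n\to0. \tag{S10}$$

We construct two priors, indexed by $h\in\{0,1\}$. For $j=1,\dots,p$, draw independently

- $v_j=(\omega_j,\tilde v_j)$, uniform on the unit sphere of $\mathbb R\times\mathbb R^{d-1}$;
- $t_j$, uniform on $[-40\varepsilon\tau,40\varepsilon\tau]$.

Set
$$\theta_j=t_j+h\varepsilon\tau\sqrt d\,\omega_j .$$
By (S10), we may assume that $(|t_j|+|\theta_j|)(1+s_1)\le1/10$ for all parameter values.

Given the parameters, generate each observation independently as follows. Draw a standard exponential variable $S$ and, independently, $g\sim N(0,I_{d-1})$. If $S>s_0$, put $G_j=\langle g,\tilde v_j\rangle$. If $S\le s_0$, let $G_1,\dots,G_p$ be independent standard normal variables. Define
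$$W_j=S+\theta_j(S-s_1)_++G_j,\qquad \log X^{(j)}=\gamma_0\Big\{(W_j)_+-\frac{t_j}{1+t_j}(W_j-s_1)_+\Big\}. \tag{S11}$$
Let $\mathbb P_h$ be the law of the sample, averaged over the parameters. The first lemma shows that the two laws are close. The other two show that the priors concentrate on the two hypotheses.

**Lemma S4.** *The total variation distance between $\mathbb P_0$ and $\mathbb P_1$ is at most $K\varepsilon^2+1/m$, for every $p$.*

*Proof.* Condition on $S_1,\dots,S_n$, on $t_1,\dots,t_p$, and on the noise in the observations with $S_i\le s_0$. These variables have the same law for both values of $h$ and are independent of $v_1,\dots,v_p$. As $s_0\le s_1$, they determine all observations with $S_i\le s_0$.

Let $N$ be the number of remaining observations. It is binomial with mean $m$, so $\Pr(N>2m)\le1/m$. Suppose $1\le N\le2m$. For these observations,
$$W_{ij}=S_i+t_j(S_i-s_1)_++\langle(hx_i,g_i),v_j\rangle,\qquad x_i=\varepsilon\tau\sqrt d\,(S_i-s_1)_+ .$$

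Two lists of vectors in $\mathbb R^d$ with the same Gram matrix differ by an orthogonal map. The joint law of $v_1,\dots,v_p$ is invariant under that map. Hence the conditional law of the data is obtained by applying one Markov kernel, the same for both $h$, to the Gram matrix
$$M+h\,xx^\top,\qquad M=(\langle g_i,g_{i'}\rangle)_{i,i'\le N}.$$

The Wishart law of $M$ is invariant under orthogonal conjugation. We may thus replace $x$ by $(0,\dots,0,\|x\|)^\top$, which changes only the last diagonal entry. That entry is a function of the other entries plus an independent $\chi^2_{d-N}$ variable (Muirhead, 1982, Theorem 3.2.10). This variable is the squared distance of $g_N$ from the span of $g_1,\dots,g_{N-1}$.

Shifting a unimodal density by $y$ moves it by at most $|y|$ times its maximum in total variation. The $\chi^2_{d-N}$ density is bounded by $K/\sqrt m$. The conditional distance is therefore at most $K\|x\|^2/\sqrt m$. Finally, (S7) gives
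$$\mathbb E\|x\|^2=2k\varepsilon^2\tau^2d\le K\varepsilon^2\sqrt m .$$
Averaging over the conditioning variables proves the lemma. ∎

For $j\ne l$, put
$$\rho_{jl}=\langle\tilde v_j,\tilde v_l\rangle,\qquad\lambda_j=1+m\omega_j^2,\qquad\lambda_{jl}=\lambda_j+\lambda_l+m\rho_{jl}^2 .$$

**Lemma S5.** *The distribution (S11) has a copula that depends only on $(\theta_j,\tilde v_j)_{j\le p}$. It satisfies the displayed inequalities in (A) and (B) with*
$$\gamma_j=\gamma_0\frac{1+\theta_j}{1+t_j},\qquad L_j=K\lambda_j,\qquad L_{jl}=K\lambda_{jl}.$$

*Proof.* Standardize $W_j$ as
$$\widetilde W_j=\frac{W_j+\theta_js_1}{1+\theta_j}=S+\xi_j,\qquad \xi_j=\frac{G_j+\theta_j(s_1-S)_+}{1+\theta_j}.$$
Its survival function $\bar F_j$ is continuous and strictly decreasing. Put $V^{(j)}=\bar F_j(\widetilde W_j)$. Then $X^{(j)}$ is a nonincreasing function of $V^{(j)}$, and the first assertion follows.

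*Step 1: joint survival functions.* Let $\xi_j^*=\langle g,\tilde v_j\rangle/(1+\theta_j)$ and $c_j=\mathbb Ee^{\xi_j^*}\in[1,e]$. Define
$$R_{jl}(u,v)=\mathbb E\min\big(ue^{\xi_j^*}/c_j,\ ve^{\xi_l^*}/c_l\big).$$
This function is homogeneous, nondecreasing in each argument and at most $u\wedge v$.

Put $J^*(x,y)=\Pr(\xi_j^*>x,\xi_l^*>y)$. For $s\ge0$, put $J_s(x,y)=\Pr(\xi_j>x,\xi_l>y\mid S=s)$, and for $s<0$ put $J_s=0$. With $\psi(x)=e^{-(\beta+2)x_+}$, we claim that
$$|J_s(x,y)-J^*(x,y)|\le K\lambda_{jl}e^{-\eta s}\psi(x\vee y),\qquad s\in\mathbb R. \tag{S12}$$

The normal laws involved have bounded means and variances, so each of $J_s$ and $J^*$ is at most $K\psi(x\vee y)$. This proves (S12) for $s<0$. For $s>s_1$, the difference is zero. It remains to treat $0\le s\le s_1$.

If $\max(\omega_j^2,\omega_l^2,|\rho_{jl}|)>1/4$, then $\lambda_{jl}\ge m/16\ge e^{\beta s}/16$, and the same crude bound suffices.

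Otherwise, multiply the two coordinates by $1+\theta_j$ and $1+\theta_l$. We then compare two normal laws with means in $[-1,1]^2$ and covariance eigenvalues in $[1/2,3/2]$. On this convex parameter set, the derivatives of the density at $z$ with respect to the parameters are bounded by $Ke^{-\|z\|^2/8}$. The parameters of the two laws differ by at most
$$(|\theta_j|+|\theta_l|)(s_1-s)_++(\omega_j^2+\omega_l^2+|\rho_{jl}|)\mathbf 1\{s\le s_0\}.$$
We have $|\theta_j|\le K\tau\lambda_j$. By (S9) and (S10), the last display is at most
$$K(\lambda_j+\lambda_l)e^{-\beta s}+\sqrt m|\rho_{jl}|e^{-\eta s}\le K\lambda_{jl}e^{-\eta s}.$$
Integrating the difference of the densities over the orthant proves (S12).

Now evaluate (S12) at $(x-s,y-s)$ and integrate against $e^{-s}ds$ over $\mathbb R$. This gives
$$\big|\Pr(\widetilde W_j>x,\widetilde W_l>y)-R_{jl}(c_je^{-x},c_le^{-y})\big|\le K\lambda_{jl}e^{-(1+\eta)(x\vee y)}. \tag{S13}$$

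*Step 2: margins.* In one dimension the term $\rho_{jl}$ is absent, so the same argument gives
$$|\bar F_j(x)-c_je^{-x}|\le K\lambda_je^{-(1+\beta)x}.$$
The crude bound gives $\bar F_j(x)\le Ke^{-x}$. Since $\Pr(\xi_j>-1\mid S)\ge1/2$, we also have $\bar F_j(x)\ge e^{-x-1}/2$ for $x\ge-1$. Consequently, for $x\ge-1$,
$$K^{-1}\le e^x\bar F_j(x)\le K,\qquad \Big|\log\frac{\bar F_j(x)}{c_je^{-x}}\Big|\le K\min\{1,\lambda_j\bar F_j(x)^\beta\}. \tag{S14}$$

For $u\in(0,1)$, let $x(u)=\max\{\bar F_j^{-1}(u),\ \theta_js_1/(1+\theta_j)\}$. The second entry lies in $[-1,1]$. From (S11),
$$\log U_j(1/u)=\gamma_0s_1+\gamma_j\{x(u)-s_1\}-\gamma_jt_j\{s_1-x(u)\}_+ .$$
We have $|x(u)+\log u-\log c_j|\le K\lambda_ju^\beta$. If $x(u)=\bar F_j^{-1}(u)$, this is (S14). Otherwise $u\ge1/K$ and the left side is bounded.

Moreover, (S9) and (S14) give $|t_j|\{s_1-x(u)\}_+\le Ke^{-\beta x(u)}\le Ku^\beta$. Thus $\log U_j(t)-\gamma_j\log t$ is within $K\lambda_jt^{-\beta}$ of a constant. This proves the inequality in (A).

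*Step 3: copula.* Write $u=\bar F_j(x)$ and $v=\bar F_l(y)$. We show that
$$|C_{jl}(u,v)-R_{jl}(u,v)|\le K\lambda_{jl}(u\wedge v)(u\vee v)^\eta, \tag{S15}$$
which implies the inequality in (B) for every $\nu\le1$.

If $x\wedge y<-1$, then $u\vee v\ge1/K$. In this case (S15) holds because both terms on its left lie in $[0,u\wedge v]$.

Otherwise, (S14) and the monotonicity and homogeneity of $R_{jl}$ give
$$|R_{jl}(c_je^{-x},c_le^{-y})-R_{jl}(u,v)|\le K\lambda_{jl}(u\wedge v)(u\vee v)^\beta .$$
Also $e^{-(x\vee y)}\le K(u\wedge v)$. Combining these bounds with (S13) proves (S15). ∎

**Lemma S6.** *There is a constant $L_0$ such that the following statements hold with probability tending to one when $L\ge L_0$ and $\kappa\ge4$. For $h=0$, the distribution (S11) belongs to $\mathcal H_0$. For $h=1$, the model conditional on $\mathcal F=(\theta_j,\tilde v_j)_{j\le p}$ belongs to $\mathcal H_1(\tau_n)$.*

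*Proof.* Put $z_j=\sqrt d\,\omega_j$. Then $\mathbb Ez_j^2=1$, $\mathbb Ez_j^4\le3$, and each moment of $z_j$ is bounded uniformly in $d$. Given $v_j$, the variable $\rho_{jl}$ has the law of $\|\tilde v_j\|\omega_l$. Thus $\lambda_j$ and $\lambda_{jl}$ have bounded moments.

It follows that $p^{-1}\sum_j\lambda_j^2$ and $p^{-2}\sum_{j\ne l}\lambda_{jl}^2$ have means at most $K$ and variances at most $K/p$. By Lemma S5, Conditions (A) and (B) hold with a constant $L_0$ with probability tending to one. Here $\gamma_j\in[\gamma_-,\gamma_+]$ for large $n$, by (S10). For $h=0$, all $\gamma_j$ equal $\gamma_0$, which proves the first statement.

Let $h=1$. Since $\omega_j^2=1-\|\tilde v_j\|^2$, the copula and the numbers $L_j,L_{jl}$ are functions of $\mathcal F$. Given $\mathcal F$, the margin $U_j$ is determined by the sign of $\omega_j$. These signs are conditionally independent of one another and of the variables $V_i^{(j)}$. Moreover,
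$$\gamma_j-\gamma_0=\gamma_0\varepsilon\tau z_j/(1+t_j).$$

Consider the event $B_j=\{|t_j|+2\varepsilon\tau|z_j|\le40\varepsilon\tau\}$. On $B_j$, both values $\theta_j\pm\varepsilon\tau|z_j|$ lie in the support of $t_j$. Since $t_j$ is uniform, the two signs are then equally likely given $\mathcal F$. Hence, uniformly in $j$,
$$\operatorname{Var}(\gamma_j\mid\mathcal F)\ge\{1-o(1)\}(\gamma_0\varepsilon\tau)^2z_j^2\mathbf 1_{B_j},$$
$$\mathbb E\{(\gamma_j-\gamma_0)^4\mid\mathcal F\}\le\{1+o(1)\}(\gamma_0\varepsilon\tau)^4z_j^4 .$$

We have $\Pr(B_j^c\mid z_j)\le|z_j|/20$, so $\mathbb E(z_j^2\mathbf 1_{B_j})\ge1-\sqrt3/20>0.91$. By Chebyshev's inequality, with probability tending to one the average conditional variance satisfies
$$a^2\ge0.9(\gamma_0\varepsilon\tau)^2\ge\tau_n^2,$$
and the average conditional fourth moment is at most $3.1(\gamma_0\varepsilon\tau)^4\le4a^4$. This is (2). ∎

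For any sequence of tests $\varphi_n$, Lemmas S6 and S4 now give
$$\inf_{\mathcal H_1(\tau_n)}\mathbb E\varphi_n\le\int\varphi_n\,d\mathbb P_1+o(1)\le\int\varphi_n\,d\mathbb P_0+o(1)\le\sup_{\mathcal H_0}\mathbb E\varphi_n+o(1).$$
This proves part (ii) of Theorem 4. ∎
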